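# Maximum Entropy Herding and the Precision of the Conditional Gradient Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herding accesses a model only by maximizing linear functions over its marginal polytope. We determine when this oracle suffices to sample the maximum entropy distribution of a Boltzmann machine on $n$ variables, with arbitrary hard constraints. If the oracle is exact, polynomially many calls per sample suffice, and the $O(1/t)$ moment error of herding can be kept. This answers, for this model, the closing question of Bach, Lacoste-Julien and Obozinski (2012). If the oracle has $b$ bits of precision, the number of calls needed by the best algorithm lies between $\exp(cn/(b\log b))$ and $\exp(Cn/b)$, up to polynomial factors. A logarithmic number of bits is enough to match moments efficiently, but maximizing entropy takes a nearly linear number.

## 1. Introduction

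Welling (2009) proposed herding as a way to obtain samples from a Markov random field without fitting it. Given a feature map $\Phi$ on a set $\mathcal X$ and a moment vector $\mu$, it iterates

$$
x_t\in\arg\max_{x\in\mathcal X}\langle w_{t-1},\Phi(x)\rangle,\qquad w_t=w_{t-1}+\mu-\Phi(x_t).\tag{1}
$$

The only operation performed on the model is maximization. The hope was that an optimizer for a model could do the work of a sampler for it.

Bach, Lacoste-Julien and Obozinski (2012) identified Eq. (1) as a conditional gradient method. They tested it and its variants on the Boltzmann machine, whose features are $n$ binary variables and their pairwise products. The moments converged, but the samples did not approach the maximum entropy distribution. They ended by asking whether these two goals are in conflict.

Their equivalence places herding in a class of algorithms sharing one oracle, and the question can be asked of the whole class. We show that the answer is governed by the precision of that oracle. Our contributions are as follows.

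- We sample any Gibbs distribution of a Boltzmann machine with polynomially many calls to the maximization in Eq. (1). No variables, features or side constraints are added (Section 4.1).
- We deduce a herding algorithm whose moment error is $O(1/t)$ and whose empirical distribution converges to the maximum entropy distribution (Section 4.2).
- We show that, with $b$ bits of precision, $e^{O(n/b)}\operatorname{poly}(n)$ calls still suffice to come within a constant of the maximum entropy.
- We prove that no adaptive randomized algorithm improves this exponent by more than a factor $O(\log b)$ (Section 5). In particular, algorithms which use integer weights of polynomial size need $\exp(n^{1-o(1)})$ calls.

## 2. Maximum entropy sampling

Let $n\ge2$, let $\mathcal X\subseteq\{-1,1\}^n$ be nonempty, and let

$$
\Phi(x)=\big((x_i)_i,\ (x_ix_j)_{i<j}\big),\qquad\text{so that }\|\Phi(x)\|\le n .
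$$

The full cube gives the usual Boltzmann machine, and other sets encode hard constraints. The marginal polytope $\mathcal M$ is the convex hull of $\Phi(\mathcal X)$. Norms are Euclidean, logarithms are natural, $H$ is entropy, and $\nu$ is the uniform measure on a cube. The letters $c,C$ denote positive absolute constants which may change from line to line.

**Entropy and Gibbs distributions.** For $\mu\in\mathcal M$, let $p^*$ be the distribution on $\mathcal X$ of largest entropy with mean $\mu$, and let $H^*(\mu)$ be that entropy. Write $p_\theta(x)=e^{\langle\theta,\Phi(x)\rangle}/Z(\theta)$ for $x\in\mathcal X$. Since $\mathrm{KL}(p^*\|p_\theta)\ge0$,

$$
\log Z(\theta)\ge\langle\theta,\mu\rangle+H^*(\mu).\tag{2}
$$

If $\mu$ is in the relative interior of $\mathcal M$, then $p^*=p_{\theta^*}$ for some $\theta^*$.

**The oracle.** An *oracle of precision $b$* receives $w$ and returns a point $x\in\mathcal X$ with

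$$
\langle w,\Phi(x)\rangle\ge\max_{y\in\mathcal X}\langle w,\Phi(y)\rangle-2^{-b}\|w\|.
$$

An exact oracle has every precision. An oracle of precision $b$ is exact on integer vectors of norm less than $2^b$. Like a conditional gradient method, an algorithm knows $n$, $b$ and $\mu$, and has no other access to $\mathcal X$ than the oracle.

**The cost of a sample.** Let $Q(n,b)\ge1$ be the least number of calls with which a randomized algorithm can do the following. For every $\mathcal X$, every $\mu\in\mathcal M$ and every oracle of precision $b$, it outputs a random $x\in\mathcal X$ such that

$$
\|\mathbb E\Phi(x)-\mu\|\le 1/n\qquad\text{and}\qquad H(x)\ge H^*(\mu)-1 .
$$

**Theorem 1.** *For all $b\ge C\log n$,*

$$
\frac{c\,n}{b\log b}-C\log n\ \le\ \log Q(n,b)\ \le\ \frac{C\,n}{b}+C\log n .
$$

For a polynomial number of calls, $n/\log n$ bits are therefore sufficient and $\Omega(n/\log^2n)$ bits are necessary. The upper bound is proved in Section 4 and the lower bound in Section 5.

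## 3. Related work

The problem connects work on herding with two older ways of sampling by optimization.

### 3.1 Herding and entropy

Herding has moment error $O(1/t)$ when $\mu$ is in the relative interior of $\mathcal M$ (Chen et al., 2010), and conditional gradient methods tolerate inexact oracles (Jaggi, 2013). Entropic herding (Yamashita et al., 2021) adds an entropy term, and its inner step optimizes over distributions instead of points. Singh and Vishnoi (2014) compute maximum entropy distributions from a counting oracle. Our outer loop is the stochastic gradient method for maximum likelihood (Younes, 1988). The work lies in implementing its inner step with the oracle of Eq. (1).

### 3.2 Perturbation and hashing

Perturbation methods keep the oracle and add noise to its input (Barvinok and Samorodnitsky, 2007; Papandreou and Yuille, 2011). Their estimates of $\log Z$ can be off by order $n$, and the exact sampler of Hazan et al. (2019) has a cost exponential in that error.

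Hashing methods are accurate with polynomially many calls (Stockmeyer, 1983; Jerrum et al., 1986; Ermon et al., 2013). They call an NP oracle, or an optimizer that also accepts parity constraints. Section 4.1 follows their strategy with a hash function that is itself a Boltzmann energy. It builds on two known facts: random subset sums are good hash functions (Impagliazzo and Naor, 1996), and a rank-one Ising interaction encodes a subset sum (see, e.g., Koehler et al., 2022).

We know of no earlier lower bound for algorithms that may choose all pairwise couplings, and of no earlier tight relation between precision and number of calls.

## 4. Herding at maximum entropy

We begin by turning the oracle into an enumeration procedure, by the branching method of Lawler (1972).

**Proposition 1.** *Let $g=\langle w,\Phi\rangle+\mathrm{const}$, with $2n^2(\|w\|+1)\le2^b$. For any $\tau$, the set $\{x\in\mathcal X:g(x)\ge\tau\}$ can be listed with at most $2+2n\,|\{x\in\mathcal X:g(x)\ge\tau-1\}|$ calls.*

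**Proof.** Explore the tree of prefixes. At a nonempty prefix $(s_1,\dots,s_k)$, query $g+(n\|w\|+1)\sum_{i\le k}s_ix_i$. The oracle's error is at most $1$. Keep the prefix if the answer extends it and has $g\ge\tau-1$.

The range of $g$ has length at most $2n\|w\|$, while disagreeing with the prefix costs at least $2n\|w\|+2$. Hence every prefix of a point with $g\ge\tau$ is kept. Every kept prefix extends to a point with $g\ge\tau-1$, and has at most two children. Finally, discard the leaves with $g<\tau$. ∎

### 4.1 Hashing with pairwise couplings

**Proposition 2.** *Let $0<\delta\le1/2$, $b\ge C\log(n/\delta)$, $\|\theta\|\le2^{b/2}$ and $B=n+\log(1/\delta)$. With at most $e^{Cn/b}(n/\delta)^C$ calls, one can draw a point $x\in\mathcal X$ whose law is within $5\delta$ of $p_\theta$ in total variation, and which always satisfies*

$$
\langle\theta,\Phi(x)\rangle\ge\max_{y\in\mathcal X}\langle\theta,\Phi(y)\rangle-B-1 .
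$$

**Proof.** Write $f=\langle\theta,\Phi\rangle$. A first call gives $x^0$ with $f_0:=f(x^0)\ge\max_{\mathcal X}f-1$. Put $\mathcal X_0=\{x\in\mathcal X:f(x)\ge f_0-B\}$. Then $p_\theta(\mathcal X_0)\ge1-2^ne^{-B}\ge1-\delta$. The output will always lie in $\mathcal X_0$, and is $x^0$ whenever a step below fails.

For $\zeta\in\{f_0+n+6,\ f_0+n+5,\dots,f_0+2\}$, let

$$
\pi(x)=e^{f(x)-\zeta},\qquad m=\pi(\mathcal X_0),\qquad\text{so that }\pi(\mathcal X)\le2m.
$$

We first build a random set $T\subseteq\mathcal X_0$ containing each $x$ with probability $\pi(x)$.

*The random set.* Divide $\mathcal X_0$ into layers $\{e^{-j-1}<\pi\le e^{-j}\}$, where $1\le j\le B+n+6$. Let $\beta=b/20\ge\log n$. Independently for each layer, put $r=\lceil j/\beta\rceil$, draw $G\in\mathbb R^{r\times n}$ with independent $\mathcal N(0,1/n)$ entries and $y\sim\mathcal N(0,I_r)$, and set

$$
\xi(x)=(Gx+y)/\sqrt2 .
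$$

Each $\xi(x)$ is standard Gaussian. Let $F$ be the distribution function of $\chi^2_r$. A point $x$ of the layer belongs to $T$ when $F(\|\xi(x)\|^2)\le\pi(x)$, which has probability $\pi(x)$. Rescaling the Gaussian integral gives

$$
F(az)\le a^{r/2}F(z)\qquad(a\ge1).\tag{3}
$$

*Collisions.* We claim that, if $\pi(\mathcal X)\le1$,

$$
\mathbb E\big[\,|T|\ \big|\ x\in T\big]\le K:=7n\,e^{2n/\beta}.\tag{4}
$$

The point $x$ and the other layers contribute at most $2$. Let $x'$ be in the layer of $x$, at Hamming distance $s\ge1$. The correlation of $\xi(x')$ with $\xi(x)$ is $1-s/n$. Given $\xi(x)$, it is thus an isotropic Gaussian with variance at least $s/n$. A Gaussian gives most mass to a ball when the two have the same center (Anderson, 1955), so Eq. (3) yields

$$
\mathbb P(x'\in T\mid x\in T)\le(n/s)^{r/2}\pi(x').
$$

Let $s_0=j^2/(16n)$. A Hamming ball of radius $s_0$ has at most $e^{2\sqrt{s_0n}}=e^{j/2}$ points. Each contributes at most $n^{r/2}e^{-j}\le\sqrt n\,e^{-j/2}$, for a total of at most $\sqrt n$. Points with $s>s_0$ exist only if $j<4n$, and together contribute at most

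$$
(4n/j)^r\le4n\,(4n/j)^{j/\beta}\le4n\,e^{2n/\beta}.
$$

This proves Eq. (4).

*Listing the set.* For layer $j$, define $R$ by $F(R^2)=e^{-j}$, and consider the quadratic function

$$
g(x)=f(x)-\zeta+j-r\|\xi(x)\|^2/R^2 .
$$

Every point of $T$ in this layer has $g\ge-r-1$. We list the points with $g\ge -r-1$ by Proposition 1, and test each for membership.

To bound the cost, fix $x\in\mathcal X$ and let $h=f(x)-\zeta+j+2$. The event $g(x)\ge-r-2$ is impossible if $h<-r$. Otherwise, by Eq. (3), its probability is at most $e^{-j}\max(1,e^{h/2})\le e^{r+2}\pi(x)$. When $\pi(\mathcal X)\le1$, the layer therefore costs at most $2+2ne^{r+2}\le Cn\,e^{Cn/b}$ calls in expectation.

To check the precision, note that $F(R^2)\le R^r$, so $R^{-2}\le e^{2\beta}\le2^{b/6}$. We declare failure if $\Gamma=\|G\|_F^2+\|y\|^2$ exceeds $2^{b/6}$. Otherwise the coefficient vector of $g$ has norm at most $2^{b/2}+2r2^{b/3}$, and Proposition 1 applies.

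*Choosing $\zeta$.* Let $N=\lceil1600(n+5)K/\delta\rceil$. Run through the values of $\zeta$ in decreasing order. For each, draw $N$ independent copies of $T$, and stop if their average size is at least $1/20$.

The quantity $m$ starts below $1/40$, is multiplied by $e$ at each round, and would end at $e^{-2}$ or more. Up to and including the first round with $m\ge3/40$, we have $m\le1/4$. In these rounds Eq. (4) gives $\operatorname{Var}|T|\le Km$. By Chebyshev's inequality, with probability at least $1-\delta$ all their averages are within $1/40$ of $m$. We then stop with $1/40\le m\le1/4$.

*Sampling.* Draw $N$ fresh copies of $T$ and output a uniform element of their union, counted with multiplicity. Conditioning on the copy that contains $x$, and applying Jensen's inequality to the reciprocal of the total size, we get for $x\in\mathcal X_0$

$$
\mathbb P(\text{output}=x)\ge\frac{N\pi(x)}{K+Nm}\ge(1-\delta)\frac{\pi(x)}m\ge(1-\delta)p_\theta(x).
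$$

This law is within $2\delta$ of $p_\theta$.

Two kinds of failure remain. First, $\mathbb Ee^{\Gamma/4}\le2^r$, so each pair $(G,y)$ fails with probability at most $2^r\exp(-2^{b/6}/4)$. At most $e^{O(n)}\delta^{-O(1)}$ pairs are drawn, so the total is at most $\delta$ when $b\ge C\log(n/\delta)$. Second, we stop the algorithm once it exceeds $1/\delta$ times the above bound on the expected cost of the rounds with $m\le1/4$. By Markov's inequality this adds at most $\delta$. ∎

### 4.2 Convergence analysis

Fix $0<\varepsilon\le1$, and put $\eta=\varepsilon/(4n^2)$ and $\delta=(\varepsilon/(Cn))^2$. Starting from $w_0=0$, we replace Eq. (1) by

$$
x_t\ \text{ drawn by Proposition 2 with }\theta=\eta w_{t-1},\qquad w_t=w_{t-1}+\mu-\Phi(x_t).\tag{5}
$$

Each $x_t$ maximizes $\langle w_{t-1},\Phi\rangle$ up to $(B+1)/\eta$. Thus Eq. (5) is still an inexact conditional gradient method. Its empirical mean is $\hat\mu_t=\mu-w_t/t$.

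**Proposition 3.** *Let $b\ge C\log(nt/\varepsilon)$ and $D=Cn^3/\varepsilon^2$. Each of the first $t$ steps of Eq. (5) uses at most $e^{Cn/b}(n/\varepsilon)^C$ calls, and*

$$
H(x_1,\dots,x_t)\ge t\,(H^*(\mu)-\varepsilon).
$$

*On every run, $\|\hat\mu_t-\mu\|\le\sqrt{D/t}$. If $\mathcal M$ contains a ball of radius $\rho$ around $\mu$ within its affine hull, then also $\|\hat\mu_t-\mu\|\le(D/(2\rho)+2n)/t$.*

**Proof.** Take $\rho=0$ if there is no such ball. The vector $w_{s-1}$ is parallel to the affine hull, so $\max_{\mathcal X}\langle w_{s-1},\Phi-\mu\rangle\ge\rho\|w_{s-1}\|$. Hence

$$
\|w_s\|^2\le\|w_{s-1}\|^2+2\langle w_{s-1},\mu-\Phi(x_s)\rangle+4n^2\le\|w_{s-1}\|^2-2\rho\|w_{s-1}\|+D.\tag{6}
$$

By induction $\|w_s\|^2\le Ds$, which also ensures $\|\eta w_s\|\le2^{b/2}$. If $\rho>0$, the norm can increase only when it is below $D/(2\rho)$, and then by at most $2n$. This gives both moment bounds.

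Condition on the past, and let $p_s$ be the law of $x_s$ and $\theta=\eta w_{s-1}$. Couple $p_s$ with $p_\theta$ so that the samples differ with probability at most $5\delta$. Passing from $p_\theta$ to $p_s$ lowers the mean of $\langle\theta,\Phi\rangle$ by at most $5\delta(B+1)$. By Fano's inequality, it lowers the entropy by at most $C\delta(n+\log(1/\delta))$. With Eq. (2) and our choice of $\delta$,

$$
H(p_s)\ge H^*(\mu)-\varepsilon/2+\eta\,\langle w_{s-1},\mu-\mathbb E_{p_s}\Phi\rangle .
$$

Take expectations, sum over $s$, and use the first inequality of Eq. (6). For any starting point $w_0$ we obtain

$$
H(x_1,\dots,x_t)\ge t\,(H^*(\mu)-\varepsilon)-\eta\|w_0\|^2/2 .\tag{7}
$$

Setting $w_0=0$ concludes. ∎

The upper bound of Theorem 1 follows. Take $\varepsilon=1$ and $t=\lceil Dn^2\rceil$, and output $x_s$ for a uniform $s\le t$. Its entropy is at least $H(x_1,\dots,x_t)/t$.

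The constant in the $O(1/t)$ rate above grows as $\varepsilon\to0$. For the criterion of Bach et al. (2012), convergence of the empirical distribution, this loss can be removed.

**Proposition 4.** *Suppose that the oracle is exact and that $\mu$ is in the relative interior of $\mathcal M$. There is an algorithm whose first $t$ samples use $\operatorname{poly}(n,t)$ calls, such that $\|\hat\mu_t-\mu\|=O(1/t)$ on every run, and whose empirical distribution converges in probability to $p^*$.*

**Proof.** Here implicit constants may depend on $\mathcal X$ and $\mu$. Epoch $k$ consists of $k^4$ steps of Eq. (5) with $\varepsilon=1/k$, followed by $k^3$ steps of Eq. (1). The vector $w$ is never reset. Each step has polynomial cost, since we may take $b\ge n$ as large as needed.

By Eq. (6), $\|w\|=O(k^2)$ throughout epoch $k$. A step of Eq. (1) lowers $\|w\|$ by at least $\rho/2$ whenever $\|w\|\ge4n^2/\rho$. Thus $\|w\|=O(1)$ at the ends of the epochs.

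Vectors of norm at most $1$ in $\mathbb R^q$ that sum to zero can be ordered so that all partial sums have norm at most $q$ (Grinberg and Sevast'yanov, 1980). Apply this to the centered feature vectors of each epoch, and output its samples in that order. Then $t\|\hat\mu_t-\mu\|=O(1)$ at all times.

Now consider the order in which samples were drawn. Since $p^*=p_{\theta^*}$, Eq. (7) bounds the divergence of the $k^4$ random samples of epoch $k$ from $(p^*)^{\otimes k^4}$, given the past, by

$$
k^3+\eta\|w_{\rm start}\|^2/2+\langle\theta^*,\mathbb Ew_{\rm end}-w_{\rm start}\rangle=O(k^3).
$$

By the chain rule and Pinsker's inequality, the average of $\mathbb E\|p_s-p^*\|_1$ over the random steps tends to zero. By the martingale law of large numbers, their empirical distribution differs from the average of the $p_s$ by $o(1)$. The steps of Eq. (1) and the last incomplete epoch form a vanishing fraction of the samples. ∎

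## 5. Lower bound for finite precision

The hash of Section 4.1 confines a point to a small ball in $r$ dimensions. With $b$ bits, each dimension can remove only $O(b)$ units of entropy, so $r$ must be of order $n/b$. Each dimension also biases the marginal distributions of large groups of variables, at a constant factor in cost. We show that every quadratic function has this defect, and then use it to hide a large set from the oracle.

### 5.1 Superlevel sets of quadratic functions

Call a random $x\in\{-1,1\}^n$ *$d$-spread* if there is a partition $V_1,\dots,V_4$ of the coordinates such that, for each $k$, the law of $x$ outside $V_k$ is at most $e^d$ times the uniform law.

A $d$-spread distribution can have a very small support. For four equal blocks whose coordinatewise product is fixed, $d=0$ and the support has measure $2^{-n/4}$. The next proposition shows that quadratic inequalities of low precision cannot describe such sets.

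We use two standard inequalities (Ledoux and Talagrand, 1991).

- *Sudakov's inequality.* If $h^1,\dots,h^N$ are at mutual distance at least $\sigma$ and $\gamma$ is standard Gaussian, then $\mathbb E\max_s\langle h^s,\gamma\rangle\ge c\sigma\sqrt{\log N}$.
- *Talagrand's inequality.* A convex $\sigma$-Lipschitz function of uniform signs deviates from its mean by more than $\lambda\sigma$ with probability at most $Ce^{-c\lambda^2}$.

**Proposition 5.** *Let $f=\langle w,\Phi\rangle$ have integer coefficients bounded by $M\ge1$, and let $L=\lceil\log_2(4n^2M)\rceil$. Suppose that $\log L\le d\le n$ and that some $d$-spread distribution is supported on $\{f\ge\tau\}$. Then*

$$
\nu(f\ge\tau)\ge\exp\big(-CL\,d\log(en/d)\big).
$$

**Proof.** Let $x=(u,v)$ have the given distribution, where $u$ is the block $V_1$ and $v=(v_2,v_3,v_4)$. Write

$$
f(u,v)=f_1(u)+\langle g(u),v\rangle+f_2(v).
$$

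The function $f_1$ takes at most $2^L$ values. The vectors $g(u)$ have integer entries, and their mutual distances are at most $2^L$. By the *width* of a set of values of $u$ we mean the diameter of its image under $g$. Put $\Lambda=\log(en/d)$ and $\Delta=C_0d\Lambda$, where $C_0$ is a large constant chosen below.

The plan is to redraw $u$ from a large set without lowering $f$.

*Step 1: cells.* Start from the level sets of $f_1$. Discard those of measure less than $2^{-L}e^{-\Delta}$, and declare the others active at scale $2^L$.

An active set $U$ at scale $\sigma\ge1$ has width at most $\sigma$, and is processed as follows. As long as possible, remove from it a subset of width at most $\sigma/2$ and measure at least $e^{-4\Delta}\nu(U)$, where $\nu(U)$ is its original measure. Each removed subset becomes active at scale $\sigma/2$. If the remainder has measure less than $e^{-\Delta}\nu(U)$, discard it. Otherwise call it a *rich cell* of scale $\sigma$. Active sets at scale $1/2$ are called *flat cells*.

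There are $L+1$ scales to process, which gives the following properties.

- The discarded measure is at most $(L+2)e^{-\Delta}$.
- Each cell has measure at least $e^{-10L\Delta}$, and $f_1$ is constant on it.
- On a flat cell, $g$ is constant, by integrality.
- A rich cell has width at most $\sigma$, and at most a fraction $e^{-3\Delta}$ of it is mapped by $g$ into any ball of radius $\sigma/4$.

*Step 2: redrawing.* If $u$ lies in a cell, draw $u^1,\dots,u^N$ independently and uniformly from that cell, where $N=\lfloor e^\Delta\rfloor$. We will show that

$$
\mathbb P\big(u\text{ lies in a cell, and }f(u^s,v)\ge f(u,v)\text{ for some }s\big)\ge1/2 .\tag{8}
$$

This implies the proposition. The law of $v$ has density at most $e^d$ and every cell has measure at least $e^{-10L\Delta}$. So each $(u^s,v)$ has density at most $e^{d+10L\Delta}$ with respect to $\nu$, and Eq. (8) gives $Ne^{d+10L\Delta}\,\nu(f\ge\tau)\ge1/2$.

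*Step 3: exceptional events.* In a flat cell, $f(u^s,v)=f(u,v)$. In a rich cell of scale $\sigma$, put $h^s=g(u^s)-g(u)=(h_2^s,h_3^s,h_4^s)$. Then $\|h^s\|\le\sigma$ and

$$
f(u^s,v)-f(u,v)=\sum_{j=2}^4\langle h_j^s,v_j\rangle .
$$

For $j\in\{2,3,4\}$, let $s_j$ be the first index maximizing $\langle h_j^s,v_j\rangle$. Let $\omega_j=\mathbb E_z\max_s\langle h^s_j,z\rangle$, where $z$ is a vector of uniform signs. For $\lambda=C_1\sqrt d$, consider the following events:

1. $u$ is discarded, or its cell is rich and two of the $h^s$ are within distance $\sigma/4$;
2. for a given $j$, the cell is rich and $\langle h_j^{s_j},v_j\rangle<\omega_j-\lambda\sigma$;
3. for given $j\ne k$ in $\{2,3,4\}$, the cell is rich and $\langle h_k^{s_j},v_k\rangle<-\lambda\sigma$.

Each of these ten events depends only on $u$, the redrawn points, and at most two blocks of $v$. The law of the redrawn points depends only on $u$. Since $x$ is $d$-spread, each event has at most $e^d$ times the probability it would have for uniform $x$.

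For uniform $x$, the first event has probability at most $(L+2)e^{-\Delta}+N^2e^{-3\Delta}\le(L+3)e^{-\Delta}$. The others have probability at most $Ce^{-c\lambda^2}$ by Talagrand's inequality. For the third kind we condition also on $v_j$, which fixes $s_j$ and leaves $v_k$ uniform. We fix $C_1$ so that, for all large $C_0$, the union of the ten events has probability at most $1/2$ under the actual law of $x$.

*Step 4: a gain in every rich cell.* Suppose that the cell is rich and that no exceptional event occurs. By Sudakov's inequality, $\mathbb E_\gamma\max_s\langle h^s,\gamma\rangle\ge c\sigma\sqrt\Delta$.

Split the coordinates of $\gamma$ according to whether their absolute value exceeds $a=2\sqrt\Lambda$. For a standard normal $\gamma_1$ we have $n\,\mathbb E[\gamma_1^2\mathbf 1_{|\gamma_1|>a}]\le\sqrt6\,ne^{-a^2/4}\le d$. The large coordinates therefore contribute at most $\sigma\sqrt d$. The small ones contribute at most $a\,\mathbb E_z\max_s\langle h^s,z\rangle$, by symmetry and convexity, and this is at most $a(\omega_2+\omega_3+\omega_4)$. It follows that

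$$
\omega_2+\omega_3+\omega_4\ge\frac{\sigma(c\sqrt\Delta-\sqrt d)}{2\sqrt\Lambda}\ge\frac{c\sqrt{C_0}-1}{2}\,\sigma\sqrt d\ge9\lambda\sigma
$$

once $C_0$ is large enough. Choose $j$ with $\omega_j\ge3\lambda\sigma$. For $s=s_j$, block $j$ contributes at least $2\lambda\sigma$ to $f(u^s,v)-f(u,v)$, and each of the other two blocks contributes at least $-\lambda\sigma$. This proves Eq. (8). ∎

### 5.2 Sets that meet many subcubes

Let $m=\lfloor n/8\rfloor$. A *random subcube* $S$ is obtained by leaving free a uniformly chosen set of $m$ coordinates, and fixing the others to uniform signs. A set of measure about $2^{-m}$ can meet $S$ often only if it supports a spread distribution.

**Proposition 6.** *Let $n$ be large and $d\ge\log n$. If $\nu(A)\le2^{-m}e^d$ and $\mathbb P(S\cap A\ne\emptyset)\ge e^{-d}$, then $A$ supports a $Cd$-spread distribution.*

**Proof.** Order the elements of $A$. Say that a set $I$ of coordinates *selects* $x\in A$ if $x$ is the first element of $A$ that agrees with $x$ outside $I$. Every subset of $I$ then also selects $x$.

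Let $p(x)$ be the fraction of $m$-sets that select $x$. Each subcube meeting $A$ contains exactly one point selected by its free coordinates, so $\sum_{x\in A}p(x)\ge e^{-d}2^{n-m}$. Points with $p(x)<e^{-2d}/2$ contribute at most half of this bound. The remaining points thus form a set $A_0$ with $|A_0|\ge e^{-d}2^{n-m-1}$.

Take $x$ uniform in $A_0$, and let $P_x$ be the uniform law on the $m$-sets that select it. A binomial $(n,1/8)$ variable equals $m$ with probability at least $c/\sqrt n$, so

$$
\mathrm{KL}\big(P_x\,\|\,\mathrm{Bernoulli}(1/8)^{\otimes n}\big)\le Cd .\tag{9}
$$

We now find four disjoint selecting sets, by a sequential coupling in the manner of Marton (1986). Given $x$, build $I_1,\dots,I_4$ one coordinate at a time. At coordinate $i$, let $p_{k,i}$ be the conditional probability under $P_x$ of including $i$, given the part of $I_k$ already built. Put $q_{k,i}=\min(p_{k,i},1/4)$.

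Draw a label $\kappa_i\in\{0,\dots,4\}$, equal to $k\ge1$ with probability $q_{k,i}$. If $\kappa_i=k$, put $i$ in $I_k$. Otherwise put $i$ in $I_k$ with probability $(p_{k,i}-q_{k,i})/(1-q_{k,i})$. Each $I_k$ then has law $P_x$. The sets $J_k=\{i:\kappa_i=k\}\subseteq I_k$ are disjoint, and all of them select $x$.

By Eq. (9), the chain rule and Pinsker's inequality, $\sum_i\mathbb E(p_{k,i}-1/8)^2\le Cd$. This has two consequences. First, since $(p-1/4)_+\le2(p-1/8)^2$,

$$
\mathbb E|J_k|\ge m-Cd .
$$

Second, the conditional law of $\kappa_i$ has $\chi^2$-divergence at most $C\sum_k(p_{k,i}-1/8)^2$ from the fixed law $(1/2,1/8,1/8,1/8,1/8)$. By the chain rule and convexity of the Kullback–Leibler divergence, the mutual information between $x$ and $\kappa$ is at most $Cd$. Hence

$$
H(x\mid\kappa)\ge(n-m)\log2-Cd .
$$

Let $A_\kappa$ be the set of points of $A$ selected by all four $J_k$. It contains $x$, so $\mathbb E\log|A_\kappa|\ge H(x\mid\kappa)$. Deleting the coordinates in $J_k$ is injective on $A_\kappa$. Outside $J_k$, the uniform law on $A_\kappa$ therefore has density at most $e^{d_k}$, where

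$$
d_k=(n-|J_k|)\log2-\log|A_\kappa|\ge0 .
$$

The two bounds above give $\mathbb E\sum_kd_k\le Cd$. Fix $\kappa$ with $\sum_kd_k\le Cd$, and enlarge the $J_k$ to a partition $V_1,\dots,V_4$. Taking further marginals preserves the density bounds. ∎

### 5.3 Hiding most of the entropy

**Proposition 7.** *There are constants $c_2,C_2>0$ with the following property. Let $b\ge3+\log n$, and suppose that $d:=c_2n/(b\log b)\ge C_2\log n$. Consider any randomized algorithm that makes at most $e^{d/2}$ calls and always outputs a point of $\mathcal X$. There are a set $\mathcal X$ and an oracle of precision $b$ such that, for $\mu=0$:*

1. *$\mathcal M$ contains the ball of radius $1/36$ around $\mu$;*
2. *the output has entropy at most $H^*(\mu)-d/2$;*
3. *its law is at total variation distance at least $1/2$ from $p^*$.*

**Proof.** The hypotheses imply that $n$ is large and $b\le n$.

*The visible part.* There are $e^{O(n^3)}$ subsets of the cube of the form $\{\langle w,\Phi\rangle\ge\tau\}$, since they are cut from $2^n$ points by halfspaces in dimension at most $n^2$. By random sampling and a union bound, some set $Y$ with

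$$
|Y|\le Cn^3\,2^me^{-d}
$$

meets all those of measure at least $2^{-m}e^d$. We fix $Y$, and the algorithm may know it.

For uniform $x$, the variable $f=\langle w,\Phi(x)\rangle$ has mean $0$, variance $\|w\|^2$, and fourth moment at most $81\|w\|^4$ by Bonami's lemma (O'Donnell, 2014). Hölder's inequality gives $\mathbb Ef_+\ge\|w\|/18$, and the Paley–Zygmund inequality gives $\nu(f\ge\|w\|/36)\ge1/1296$. Hence $\max_Yf\ge\|w\|/36$ for all $w$. This proves the first claim for every $\mathcal X\supseteq Y$.

*A random subcube is invisible.* Let $f$ have integer coefficients bounded by $M=\lceil n^22^b\rceil$. We claim that

$$
\mathbb P\big(\max_Sf>\max_Yf\big)<e^{-d}.\tag{10}
$$

The set $A=\{f>\max_Yf\}$ misses $Y$, so $\nu(A)<2^{-m}e^d\le e^{-n/20}$. If Eq. (10) failed, Propositions 6 and 5, with $L\le Cb$, would give

$$
\nu(A)\ge\exp\big(-Cb\,d\log(en/d)\big)\ge\exp\big(-Cc_2\log(e/c_2)\,n\big).
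$$

For $c_2$ small enough this is a contradiction.

*The instance.* Let $O\subseteq\{-1,1\}^n$ be a set of at most $2n$ points over which $\Phi$ averages to zero. One may take the rows of $n$ nonconstant columns of a Sylvester–Hadamard matrix. Writing $o\odot S$ for the coordinatewise product, put

$$
\mathcal X=Y\cup\bigcup_{o\in O}o\odot S .
$$

The equal mixture of the uniform laws on the sets $o\odot S$ has mean feature vector $0$. Therefore $H^*(0)\ge m\log2$. Each $o\odot S$ has the law of a random subcube.

Given $w\ne0$, the oracle rounds $n^22^bw/\|w\|$ to an integer vector, and maximizes the resulting function exactly over $\mathcal X$. It returns the first maximizer within $Y$ whenever that point is optimal over $\mathcal X$. For $w=0$ it returns the first point of $Y$. Rounding changes each value by at most $n^2/2$, so this oracle has precision $b$.

*Running the algorithm.* Fix the algorithm's random choices and run it on the set $Y$. The queries of this run do not depend on $S$. By Eq. (10), each has the same answer on $\mathcal X$, except with probability at most $2ne^{-d}$. If all answers agree, the two runs have the same output, which lies in $Y$. Averaging over the random choices, we find one $S$ for which the output leaves $Y$ with probability at most $2ne^{-d/2}$.

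For this instance, and $C_2$ large,

$$
H(\text{output})\le\log|Y|+2\le m\log2-d+C\log n\le H^*(0)-d/2 .
$$

Finally, $\log|\mathcal X|\le m\log2+C\log n$. Splitting $p^*$ between $Y$ and its complement gives

$$
m\log2\le H(p^*)\le m\log2+C\log n-d\,p^*(Y).
$$

So $p^*(Y)\le1/4$, whereas the output lies in $Y$ with probability at least $3/4$. ∎

This proves the lower bound of Theorem 1, which is trivial when $d<C_2\log n$.

These instances are easy for moment matching. By the first claim and Eq. (6), ordinary herding has error $O(n^2/t)$ on them, even with the inexact oracle. Its weights are integer vectors of norm $O(n^2)$, on which an oracle of precision $C\log n$ is exact. More generally, the proposition applies with $b=O(\log n)$ to any algorithm that sends integer weights of polynomial size to an exact solver with arbitrary tie-breaking. Such an algorithm needs $\exp(\Omega(n/(\log n\log\log n)))$ calls to come near the maximum entropy distribution.

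## 6. Conclusion

For Boltzmann machines, fast moment matching and maximum entropy are compatible, and the optimizer used by herding is enough to achieve both. They differ in the precision they demand of it. Below nearly $n$ bits, maximum entropy sampling costs a number of calls exponential in $n/b$, up to a factor $\log b$ in the exponent.

The algorithms apply to every $\mathcal X$, including the full cube. The lower bound concerns algorithms that see the constraints only through the oracle, and makes no claim about a particular explicitly given model. We leave open whether the factor $\log b$ can be removed, and whether a similar lower bound holds for interactions of any fixed order.

## References

Anderson, T. W. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*, 6, 1955.

Bach, F., Lacoste-Julien, S., and Obozinski, G. On the equivalence between herding and conditional gradient algorithms. In *Proc. ICML*, 2012.

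Barvinok, A. and Samorodnitsky, A. Random weighting, asymptotic counting, and inverse isoperimetry. *Israel J. Math.*, 158, 2007.

Chen, Y., Welling, M., and Smola, A. Super-samples from kernel herding. In *Proc. UAI*, 2010.

Ermon, S., Gomes, C., Sabharwal, A., and Selman, B. Taming the curse of dimensionality: Discrete integration by hashing and optimization. In *Proc. ICML*, 2013.

Grinberg, V. S. and Sevast'yanov, S. V. Value of the Steinitz constant. *Funct. Anal. Appl.*, 14, 1980.

Hazan, T., Orabona, F., Sarwate, A., Maji, S., and Jaakkola, T. High dimensional inference with random maximum a-posteriori perturbations. *IEEE Trans. Inf. Theory*, 65, 2019.

Impagliazzo, R. and Naor, M. Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology*, 9, 1996.

Jaggi, M. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. In *Proc. ICML*, 2013.

Jerrum, M., Valiant, L., and Vazirani, V. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 43, 1986.

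Koehler, F., Lee, H., and Risteski, A. Sampling approximately low-rank Ising models: MCMC meets variational methods. In *Proc. COLT*, 2022.

Lawler, E. L. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 18, 1972.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Marton, K. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 32, 1986.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

Papandreou, G. and Yuille, A. Perturb-and-MAP random fields. In *Proc. ICCV*, 2011.

Singh, M. and Vishnoi, N. K. Entropy, optimization and counting. In *Proc. STOC*, 2014.

Stockmeyer, L. The complexity of approximate counting. In *Proc. STOC*, 1983.

Welling, M. Herding dynamical weights to learn. In *Proc. ICML*, 2009.

Yamashita, H., Suzuki, H., and Aihara, K. Entropic herding. arXiv:2112.11616, 2021.

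Younes, L. Estimation and annealing for Gibbsian fields. *Ann. Inst. H. Poincaré Probab. Statist.*, 24, 1988.
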